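# On the Sample Complexity of Learning Ranking Functions for Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking functions for heuristic search are often learned from solved problems. We study how many problems are needed. Uniform convergence over trees of depth $d$ gives a bound linear in $d$. For best-first search we show that this is unavoidable if the learner must output one linear ranking function. We then reduce the dependence exponentially by letting committees of ranking functions run the search.

Let $D$ be the VC dimension of the pairwise comparisons made by an arbitrary ranking class. Suppose some function in the class lets best-first search find the single target of each tree in $h$ steps. Then $O(D\log d/\varepsilon)$ examples suffice to find it in $3h+O(\log(1/\varepsilon))$ steps with failure probability $\varepsilon$. For linear functions this is optimal among learners allowed $O(h)$ steps.

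A logarithmic bound also holds for every rank-based tree search whose solutions survive the deletion of other nodes, using a beam proportional to its width times the number of targets. Under a beam margin with $b'$ exceptions per level, $O(D/\varepsilon)$ examples suffice at width $2b'+1$, whatever the depth, branching factor and numerical margins. In contrast, mere consistency with a beam of width two requires a number of examples nearly linear in $d$, at any polynomial width. These results concern data, not the cost of training.

## 1. Introduction

A common way to control search in a large space is to learn a ranking of its nodes from example solutions (Daumé III & Marcu, 2005). Xu and Fern (2007) and Xu et al. (2009) studied when a linear ranking function that solves a training set can be found efficiently, and when Perceptron updates converge to one. The purpose of such learning is to solve new problems. This paper asks how large the training set must be for that to happen when the search spaces are exponentially large.

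Mistake bounds give one answer, but they require linear functions and a margin. The regret bounds of Negrinho et al. (2018) concern surrogate losses. Without margins the usual tool is uniform convergence. It has been applied to tabular heuristics (Sakaue & Oki, 2022) and to networks evaluated on a fixed set of states (Futuhi & Sturtevant, 2025). For general tree search it gives bounds that are polynomial in the depth (Balcan et al., 2022) or linear in the number of search steps (Cheng & Basu, 2025). For $m$ features and binary trees of depth $d$, direct counting gives about $md/\varepsilon$ examples.

We first show that $md/\varepsilon$ examples are necessary for best-first search with any single learned weight vector. Our main result is that order $m\log d/\varepsilon$ examples suffice for a learner that may combine several vectors and search a constant factor longer, and that this is optimal. The upper bound does not use linearity. It applies to any ranking class of finite comparison dimension, including neural networks, and to any training procedure that solves its training problems.

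We then identify the property that makes this possible. Xu and Fern observed that beam search can succeed because it happens to prune nodes that would later have misled it. We call a solution *robust* if it survives the deletion of any other parts of the tree. Robust solutions of any rank-based search strategy can be learned with logarithmic dependence on depth. For best-first, depth-first and limited discrepancy search, every solution is robust. For beam search this fails, and we show that a nearly linear dependence on depth then returns. Finally, under the beam margin of Xu and Fern we remove the depth from the bound altogether.

Our learners use bagging (Breiman, 1996). The idea that bagging controls a supremum over exponentially many inputs is due to Montasser (2026), who used it for adversarially robust classification. See also Hanneke and Shaeiri (2026) and, for next-token prediction, Altabaa et al. (2026). Lemma 1 below is a version of that leave-one-out argument. In those settings one takes a majority vote on each prediction. Here majority comparisons can be cyclic, and even a successful ranking function places many wrong nodes above the target. Our contribution is to construct searches that use the votes without knowing the target, and whose failures can be certified by few comparisons.

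## 2. Problem Setup

A *search space* $S=\langle I,s(\cdot),f(\cdot),<\rangle$ is a finite directed graph with initial node $I$, successor function $s$, a feature $f(v)\in X$ for each node, and a total preference order $<$. Each node has at most $c$ successors. An *instance* $x=(S,P)$ adds a nonempty set $P$ of at most $t$ target paths of length $d$ from $I$. Their last nodes are the *goals*. When the spaces are trees, we assume that they have depth at most $d$. A *subtree* always contains $I$ and is closed under taking parents.

Let $\mathcal G$ be a class of functions $g:X\to\mathbb R$. The function $g$ ranks $u$ above $v$ if $g(f(u))>g(f(v))$, or if the scores are equal and $v<u$. A *comparison* asks whether a given node is ranked above another. In the *linear case*, $X=\mathbb R^m$ and $g(z)=w\cdot z$.

**Definition 1 (Comparison Dimension).** The comparison dimension $D$ of $\mathcal G$ is the VC dimension of the sets $\{(z,z'):g(z)>g(z')\}$, $g\in\mathcal G$.

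We assume $1\le D<\infty$. In the linear case $D\le m$. For ReLU networks with $W$ weights and $L$ layers, $D=O(WL\log W)$ (Bartlett et al., 2019). Given $<$, each comparison is decided by one ordered pair of features. So by Sauer's lemma, any $N\ge D$ comparisons have at most $(eN/D)^D$ joint outcomes over $\mathcal G$.

*Best-first search* repeatedly expands the highest ranked *open* node, that is, a node generated but not yet expanded. Initially only $I$ is open, and nothing is pruned.

**Definition 2 (Best-First Solution).** Let $x$ have a single target path $y_0=I,y_1,\dots,y_d$. We say that $g$ solves $x$ within $h$ steps if best-first search with $g$ expands $y_0,\dots,y_d$, in this order, during its first $h$ steps.

In a tree this just says that the goal is expanded within $h$ steps. In a graph it holds whenever the search returns the target path in that time.

More generally, a *search strategy* $A$ maps a tree $S$ and a ranking of its nodes to a set of visited nodes, written $A(S,g)$. It has *width* $k$ if it never visits more than $k$ nodes of the same depth. For example, *breadth-first beam search* of width $k$ keeps at each depth the $k$ best children of the previous beam.

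**Definition 3 (Robust Solution).** The function $g$ robustly solves a tree instance $(S,P)$ under $A$ if some $\pi\in P$ satisfies $\pi\cap Z\subseteq A(Z,g)$ for every subtree $Z$ of $S$.

The training set $T$ consists of $n$ independent instances from a distribution $\mu$. We take all distributions to be discrete to avoid questions of measurability. At test time the learner searches a fresh instance without seeing its targets. Failure probabilities are over $T$, the test instance and the learner's randomness.

A *trainer* is any procedure, possibly randomized, that maps a sequence of instances to a member of $\mathcal G$. Fix a meaning of "solves". The trainer has *training error* $\alpha$ if, for every $j$, when it is run on $j$ independent instances its output leaves at most $\alpha j$ of them unsolved in expectation. If some $g\in\mathcal G$ fails with probability $\alpha$, then minimizing the number of unsolved instances has training error $\alpha$. In particular, $\alpha=0$ is attainable when some $g$ solves every instance. All $O(\cdot)$ constants below are absolute.

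## 3. Learning a Single Ranking Function

On a binary tree, whether $g$ solves an instance is decided by fewer than $4^{d+1}$ comparisons. By Sauer's lemma the failure sets have VC dimension $O(Dd)$. Hence any consistent function generalizes from $O(Dd\log(1/\varepsilon)/\varepsilon)$ examples (Blumer et al., 1989). We now show that the factor $d$ cannot be removed by choosing the function more carefully, or by searching much longer.

We use the familiar device of reading the digits of a real weight (e.g. Koiran & Sontag, 1997). Let $e_0,\dots,e_{m-1}$ be the standard basis. For $1\le i<m$, the *reader* of depth $\lambda$ for coordinate $i$ is the complete binary tree that bisects $[0,2^\lambda)$. Its root has feature $0$. A node whose interval has midpoint $z$ has a lower child with feature $ze_0-e_i$ and an upper child with feature $e_i-ze_0$. Its leaves are numbered $0,\dots,2^\lambda-1$.

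For leaf numbers $a=(a_1,\dots,a_{m-1})$, put
$$w_a=(1,\;a_1+\tfrac12,\;\dots,\;a_{m-1}+\tfrac12).$$
Under $w_a$, each non-root node on the path to leaf $a_i$ has a positive score and its sibling has a negative score.

**Theorem 1.** *Let $m\ge2$, $d\ge4$, $\varepsilon\le1/16$ and $n\le(m-1)(\lfloor d/2\rfloor-1)/(32\varepsilon)$. For every learner that outputs one weight vector, there is a distribution on binary trees with single target paths such that:*

- *some weight vector solves every instance within $2d$ steps;*
- *with probability at least $2\varepsilon$, the learned vector does not solve the test instance within $2^{d/2}$ steps.*

*Proof.* Let $\lambda=\lfloor d/2\rfloor-1$. For a coordinate $i$ and a set $F$ of leaves, build the following tree. One child of $I$ starts the target path, a chain with zero features. The other is the root of the reader for $i$. Below each leaf in $F$, attach a complete binary tree with zero features that extends to depth $d$. This *trap* has more than $2^{d/2}$ nodes. The order $<$ puts $y_1,\dots,y_d$ lowest.

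Choose $a$ uniformly. With probability $1-16\varepsilon$ the instance is a single path. Otherwise $i$ is uniform, and $F$ contains each leaf other than $a_i$ independently with probability $1/2$. The vector $w_a$ solves every instance in at most $d+\lambda+2\le2d$ steps.

Under any $w$, one of each pair of siblings in a reader has a nonnegative score. So we can fix a leaf $a_i(w)$ whose whole path in the reader outranks $y_1$. If $a_i(w)\in F$, the trap below it is exhausted before $y_1$ is expanded.

Condition on the number $n_i$ of training instances that use coordinate $i$. For each value of $a_i$, every set $F$ has at most twice the probability that it has under the uniform distribution on all sets. Under that uniform distribution the data would be independent of $a_i$. Hence the learned $w$ satisfies $a_i(w)=a_i$ with probability at most $2^{n_i-\lambda}$.

Since $\mathbb E n_i\le\lambda/2$, we have $n_i<\lambda$ with probability at least $1/2$. Thus $a_i(w)\ne a_i$ with probability at least $1/4$, and the failure probability is at least $16\varepsilon\cdot\frac14\cdot\frac12$. This holds on average over $a$, and so for some $a$. ∎

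The argument follows the pattern of the lower bound for proper robust learning by Montasser et al. (2019). The search carries its own ranking function to the one place in the tree where that function is punished. This suggests that the functions which judge a set of nodes should be independent of those that found it.

## 4. Generalization of Committee Search

### 4.1. Committee Search

Given $T$, keep each instance independently with probability $1/2$, shuffle the kept instances, and run the trainer on them. Let $Q_T$ be the distribution of the output. A *committee* consists of $\ell$ independent draws from $Q_T$. Our searches use a fresh committee for each decision. All committees can be trained in advance and reused across test instances.

Figure 1 gives the best-first procedure. Its *known graph* consists of the expanded nodes with all their successors, where the open nodes are treated as having no successors. For open nodes $u,v$, write $u\preceq_g v$ if best-first search with $g$ on the known graph expands $u$ no later than $v$. This is a total order, and computing it generates no new nodes.

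```
Committee-BST(S, H)
  repeat H times, stopping if the goal is expanded
    draw a fresh committee
    for all open nodes u, v
      p(u,v) ← fraction of members g with u ⪯_g v
    find a distribution σ on the open nodes such that
      Σ_u σ(u) p(u,v) ≥ 1/2 for every open v
    expand a node drawn from σ
```
*Figure 1.* Committee algorithm for best-first search.

The distribution $\sigma$ exists by the minimax theorem. Indeed $p(u,v)+p(v,u)\ge1$, so any distribution on $v$ is answered with value at least $1/2$ by the same distribution on $u$. It can be found by linear programming. This is the maximal lottery idea of social choice (Fishburn, 1984).

Figure 2 gives the breadth-first procedure. It uses a rule $\mathrm{Vote}(W,g)$, specified later, that selects at most $k$ nodes of $W$.

```
Committee-BR(S, b)
  B ← {I}
  for j = 1, ..., d
    C ← all successors of nodes in B
    while |C| > b
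      W ← any b+1 nodes of C
      draw a fresh committee
      remove from C a node of W that lies in
        Vote(W,g) for the fewest members g
    B ← C
```
*Figure 2.* Committee algorithm for breadth-first beam search.

### 4.2. A Leave-One-Out Bound

The following definition and lemma hold for any meaning of "solves".

**Definition 4 (Witness).** A *$q$-test* is a subset of $\mathcal G$ in which membership is decided by at most $q$ fixed comparisons. A *$(q,\gamma)$-witness* for $(T,x)$ is a nonempty finite list of $q$-tests and a number $\theta$, such that the fraction $\varphi(g)$ of tests containing $g$ satisfies:

1. $\varphi(g)\le\theta$ for every $g$ that solves $x$;
2. $Q_T\{g:\varphi(g)\ge\theta+\gamma\}\ge\gamma$.

A witness may depend on $T$ and $x$ in any way. In particular, it may involve any nodes of the search space.

**Lemma 1.** *Let $q\ge1$ and $0<\gamma\le1$, and let the trainer have training error $\alpha$. The probability over $T\sim\mu^n$ and $x\sim\mu$ that a $(q,\gamma)$-witness exists is*
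$$O\!\left(\frac1\gamma\Big(\alpha+\frac{D\log(2q/\gamma)}{n}\Big)\right).$$

*Proof.* Fix instances $x_1,\dots,x_{n+1}$, and let $T_i$ omit $x_i$. Let $J$ be the set of $i$ for which $(T_i,x_i)$ has a witness. Fix one witness $(\varphi_i,\theta_i)$ for each $i\in J$, and put $M=|J|$. Assume for now that $M\ge D$.

Let $r=\lceil2\gamma^{-2}\ln(16/\gamma)\rceil$. For each $i\in J$, sample $r$ tests from its witness with replacement. Let $E_i$ be the set of $g$ that lie in at least $(\theta_i+\gamma/2)r$ of them. By Hoeffding's inequality, for each fixed $g$:

- if $g$ solves $x_i$, then $\Pr[g\in E_i]\le\gamma/16$;
- if $\varphi_i(g)\ge\theta_i+\gamma$, then $\Pr[g\in E_i]\ge15/16$.

Independently, let $R$ be a uniform subset of $\{1,\dots,n+1\}$. Let $\hat g$ be the trainer's output on the shuffled instances indexed by $R$. Write $\tau$ for the expected number of these instances that $\hat g$ does not solve, and put $F=\{i\in J:\hat g\in E_i\}$. Given $i\notin R$, the function $\hat g$ has distribution $Q_{T_i}$. Therefore
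$$\mathbb E|F\setminus R|\ge\frac{15\gamma M}{32},\qquad \mathbb E|F\cap R|\le\tau+\frac{\gamma M}{32}.\tag{1}$$

Now condition on the sets $E_i$. Together they involve at most $rqM$ comparisons. So $F$ belongs to a family of at most $(erqM/D)^D$ sets, and this family does not depend on $R$. For a fixed set $F'$, let $Y(F')=|F'\setminus R|-2|F'\cap R|$. Then
$$\mathbb E\,e^{Y(F')/3}=\Big(\frac{e^{1/3}+e^{-2/3}}2\Big)^{|F'|}\le1.$$
Summing over the family and applying Jensen's inequality gives
$$\mathbb E\,Y(F)\le3D\ln\frac{erqM}{D}\le\frac{\gamma M}4+3D\ln\frac{12rq}{\gamma}.$$
The last step uses $1+\ln z\le z$ with $z=\gamma M/(12D)$.

By (1), $\mathbb E\,Y(F)\ge13\gamma M/32-2\tau$. Hence
$$M\le\frac{16\tau+24D\ln(12rq/\gamma)}{\gamma},$$
and this also holds when $M<D$.

Finally, draw the instances independently from $\mu$. Then $\mathbb E\tau\le\alpha(n+1)/2$. By symmetry the probability in the lemma equals $\mathbb EM/(n+1)$, which gives the claim. ∎

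It remains to show that a failure of committee search produces a witness.

### 4.3. Best-First Search

We first relate the search on the known graph to the search on the whole space.

**Lemma 2.** *Suppose $g$ solves $x$ within $h$ steps. At any stage of Committee-BST, let $y_i$ be the first target node that it has not expanded. If $u$ is open and $u\preceq_g y_i$, then best-first search with $g$ on $S$ expands $u$ within $h$ steps.*

*Proof.* Call the search with $g$ on the known graph the *simulation*, and the search with $g$ on $S$ the *true search*. Consider a step of the simulation, up to and including the one that expands $y_i$. Let $v$ be the node it expands. Let $y_a$ be the first target node that the simulation has not expanded before this step, so $a\le i$. We prove by induction on the step that the true search expands $v$ no later than $y_a$.

This is clear if $v=y_a$, which covers the first step. Otherwise $y_a$ is open in the simulation, because $y_{a-1}$ has been expanded and its successors are known. So $v$ outranks $y_a$.

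The node $v$ was generated by a node $v'\ne y_a$ that was expanded at an earlier step, whose index was some $a'\le a$. By induction the true search expands $v'$ no later than $y_{a'}$, and therefore strictly before $y_a$. When the true search selects $y_a$, the higher ranked node $v$ has thus been generated. So $v$ must already have been expanded.

The lemma follows by taking $v=u$. ∎

**Theorem 2.** *Consider instances with a single target path. Let the trainer have training error $\alpha$ for solving within $h$ steps. Let $H>2h$, $\eta=\frac12-\frac hH$ and $\ell=\lceil8\eta^{-2}\ln(c^2H^3/\delta)\rceil$, where $0<\delta<1$. Then Committee-BST fails to expand the goal within $H$ steps with probability at most*
$$\delta+e^{-\eta^2H/8}+O\!\left(\frac1\eta\Big(\alpha+\frac{D\log(\Lambda/\eta)}{n}\Big)\right).$$
*Here $\Lambda=d$ if the spaces are trees, and $\Lambda=H$ for arbitrary graphs.*

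*Proof.* Fix $T$ and $x$. At step $j$, let $u_j$ be the node expanded, and let $v_j$ be the first target node not expanded before this step. The node $v_j$ is open.

Let $X_j=p(u_j,v_j)$ be the committee's estimate at that step, and set $X_j=1$ for steps after the search has stopped. By the choice of $\sigma$, the mean of $X_j\in[0,1]$ given the past is at least $1/2$. By the Azuma–Hoeffding inequality,
$$\frac1H\sum_{j=1}^H X_j\ge\frac12-\frac\eta4\tag{2}$$
except with probability $e^{-\eta^2H/8}$.

Each committee is independent of the known graph on which it is used, and there are at most $cH$ open nodes. By Hoeffding's inequality and a union bound, except with probability $\delta$ every estimate satisfies
$$Q_T\{g:u\preceq_g v\}\ge p(u,v)-\eta/4.\tag{3}$$

Suppose that the search fails and that (2) and (3) hold. Take as tests the $H$ sets $\{g:u_j\preceq_g v_j\}$, each defined using the known graph at step $j$. Let $\theta=h/H$.

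The nodes $u_j$ are distinct. So by Lemma 2, a function that solves $x$ lies in at most $h$ of the tests, and has $\varphi\le\theta$. On the other hand, (2) and (3) give $\mathbb E_{Q_T}\varphi\ge\frac12-\frac\eta2=\theta+\frac\eta2$. Since $\varphi\le1$, it follows that $Q_T\{\varphi\ge\theta+\eta/4\}\ge\eta/4$.

We now count the comparisons in one test. Open nodes other than $u_j$ and $v_j$ have no successors in the known graph, so deleting them does not affect the test. At most $H+1$ nodes remain, and $q=H^2$ comparisons suffice.

In a tree we can do better. Best-first search on a subtree expands its nodes in the same relative order as best-first search on the whole tree. This is because whenever the larger search selects a node of the subtree, that node is the best open node of the subtree. The test therefore depends only on the two paths from $I$ to $u_j$ and $v_j$, and $q=2d^2$ comparisons suffice.

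Thus $(T,x)$ has a $(q,\eta/4)$-witness, and Lemma 1 completes the proof. ∎

Suppose $\alpha=0$ and $d\ge 2$. Taking $\delta=\varepsilon/3$ and $H=\max\{3h,\lceil288\ln(3/\varepsilon)\rceil\}$, we find that $O(D\log d/\varepsilon)$ examples suffice on trees, for every $h$ and $c$. On graphs, $O(D\log H/\varepsilon)$ examples suffice. In the linear case the dependence on depth is exponentially smaller than Theorem 1 allows for any single weight vector, although the trainer is only asked to solve its training instances.

### 4.4. Generalization for Robust Solutions

We next treat an arbitrary strategy $A$ of width $k$, using Committee-BR.

**Lemma 3.** *Let $\xi>0$, $0<\delta<1$ and $\ell=\lceil(2\xi^2)^{-1}\ln(2dcb^2/\delta)\rceil$. For any $T$ and $x$, with probability at least $1-\delta$, every node $v$ that Committee-BR removes from a set $W$ satisfies*
$$Q_T\{g:v\in\mathrm{Vote}(W,g)\}\le\frac k{b+1}+\xi.$$

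*Proof.* Each member selects at most $k$ of the $b+1$ nodes. So the removed node is selected by at most a fraction $k/(b+1)$ of the committee. Each committee is independent of its set $W$. Apply Hoeffding's inequality and a union bound over at most $dcb$ removals and $b+1$ nodes per removal. ∎

For a set $W$ of nodes at one depth of a tree, let $Z_W$ be the union of their paths from $I$. In this subsection we use
$$\mathrm{Vote}(W,g)=W\cap A(Z_W,g).$$
That is, each member reruns the strategy as if the $b+1$ competing paths were the whole space.

**Theorem 3.** *Let the spaces be trees with at most $t$ target paths, and let $A$ be any strategy of width $k$. Let the trainer have training error $\alpha$ for robust solutions under $A$. Let $b\ge tk$ and $\eta=1-tk/(b+1)$, and choose $\ell$ as in Lemma 3 with $\xi=\eta/(2t)$. Then the final beam of Committee-BR contains no goal with probability at most*
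$$\delta+O\!\left(\frac1\eta\Big(\alpha+\frac{D\log(2bd)}{n}\Big)\right).$$

*Proof.* Suppose that the search fails and the conclusion of Lemma 3 holds. For each $\pi\in P$, some node $v_\pi\in\pi$ was removed from a set $W_\pi$. Consider the single test
$$E=\{g: v_\pi\notin A(Z_{W_\pi},g)\text{ for all }\pi\in P\}.$$
By Definition 3, no function that robustly solves $x$ lies in $E$. By a union bound,
$$Q_T(E)\ge1-t\Big(\frac k{b+1}+\frac\eta{2t}\Big)=\frac\eta2.$$

Each tree $Z_{W_\pi}$ has at most $(b+1)d+1$ nodes. So $E$ is a $q$-test with $q=t(b+1)^2d^2$, and with $\theta=0$ it is a $(q,\eta/2)$-witness. Apply Lemma 1, noting that $t\le b$ and $\eta\ge1/(b+1)$. ∎

For many strategies robustness is automatic. Call $A$ *hereditary* if $A(S,g)\cap Z\subseteq A(Z,g)$ for every subtree $Z$. If a hereditary strategy visits a target path, then the solution is robust. The following strategies are hereditary.

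- **Best-first search stopped after $h$ steps.** We showed this in the proof of Theorem 2. It has width at most $h$, and includes A\* run as a tree search.
- **Depth-first search stopped after $h$ steps, with children tried in rank order.** Restricting to a subtree preserves the order of visits. It has width at most $h$.
- **Limited discrepancy search** (Harvey & Ginsberg, 1995). Charge each move the number of siblings ranked above it, and visit the nodes of total charge at most $z$. Deleting nodes can only lower charges. The width is at most $\binom{d+z}{z}$.

For each of them, if some $g\in\mathcal G$ visits a target path of every instance, then $O(D\log(2tkd)/\varepsilon)$ examples suffice at beam width $2tk$.

## 5. Generalization for Ambiguous Training Data

Xu and Fern (2007) model ambiguous data by allowing a few non-target nodes at each level to outrank the targets. We now show that in this setting even the logarithm disappears, as does the dependence on $t$.

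Here the spaces may be graphs. Let $P_j$ be the set of nodes at position $j$ of the target paths. For $j<d$, every node of $P_j$ has a successor in $P_{j+1}$, so the targets are dead-end free in their sense.

**Definition 5 (Beam Rank).** The function $g$ has beam rank at most $b'$ on an instance if the following holds for every $j\le d$ and $v\in P_j$. Among the nodes outside $P_j$ that are reachable from $I$ in exactly $j$ steps, at most $b'$ are ranked above $v$.

A beam margin $(b',\delta_1,\delta_2)$ with $\delta_1>0$ implies beam rank at most $b'$. Beam rank places no condition on the sizes of score differences.

**Theorem 4.** *Let the trainer have training error $\alpha$, where solving means having beam rank at most $b'$. Let $b>b'$ and $\eta=1-b'/b$. Let $\mathrm{Vote}(W,g)$ be the $k=\lceil(b+b')/2\rceil$ highest ranked nodes of $W$, and choose $\ell$ as in Lemma 3 with $\xi=\eta/4$. Then the probability that, for some $j$, the depth-$j$ beam of Committee-BR misses $P_j$ is at most*
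$$\delta+O\!\left(\frac1\eta\Big(\alpha+\frac{D\log(2/\eta)}{n}\Big)\right).$$

*Proof.* Suppose that the conclusion of Lemma 3 holds, and let $j$ be the first depth at which the beam misses $P_j$. The previous beam met $P_{j-1}$, so the candidate set initially met $P_j$. Let $v$ be the last node of $P_j$ to be removed, and let $W$ be the set from which it was removed. The other $b$ nodes of $W$ lie outside $P_j$.

Take the $b$ tests "$u$ is ranked above $v$", for $u\in W\setminus\{v\}$, and let $\theta=b'/b=1-\eta$. A function of beam rank at most $b'$ has $\varphi\le\theta$. If $v\notin\mathrm{Vote}(W,g)$, then $\varphi(g)\ge k/b\ge\theta+\eta/2$. By Lemma 3 this event has $Q_T$-probability at least
$$1-\frac k{b+1}-\frac\eta4\;\ge\;\frac{b-b'+1}{2(b+1)}-\frac\eta4\;\ge\;\frac\eta4.$$
So $(T,x)$ has a $(1,\eta/4)$-witness, and Lemma 1 applies. ∎

When $\alpha=0$, width $2b'+1$ requires only $O(D/\varepsilon)$ examples, and every width above $b'$ gives a bound free of $d$, $c$ and $t$. For comparison, Theorem 9 of Xu and Fern needs linear functions and width above $(1+\delta_2/\delta_1)b'$, and its bound grows with $1/\delta_1^2$. Their algorithm is efficient, however, whereas finding a function of small beam rank may not be.

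The case $d=b=1$, $b'=0$ is the problem of choosing the best member of an arbitrary finite candidate set. There Theorem 4 gives $O(D/\varepsilon)$ examples regardless of the number of candidates. Daniely and Shalev-Shwartz (2014) obtained a bound of this kind for linear scores, using convexity.

## 6. Lower Bounds for Arbitrary Learners

The following bounds use linear functions. They apply to every learner, even one that can inspect the entire unlabeled test space. A learner with a step budget must expand parents before children, and recognizes the goal only on expanding it. A learner of width $b$ must output at most $b$ nodes of depth $d$.

**Lemma 4.** *Let $\varepsilon\le1/8$. Suppose that a random weight vector determines one goal in each of $K$ fixed search spaces. Suppose these goals are independent, and each is uniform on a set of which the learner can try at most half. If $n\le K/(16\varepsilon)$, then for some value of the vector, and some distribution on these instances and a single path, the learner fails with probability at least $2\varepsilon$.*

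*Proof.* Give each space probability $8\varepsilon/K$, and give the rest to the single path. A given space is absent from $T$ with probability at least $1-8\varepsilon n/K\ge1/2$. In that case its goal is independent of $T$ and is missed with probability at least $1/2$. Now average over the weight vector. ∎

The first part of the next theorem uses the mechanism behind the logarithmic cost of bag size in multiple-instance learning (Sabato & Tishby, 2012).

**Theorem 5.** *Let $m\ge3$ and $\varepsilon\le1/8$.*

*(a) Let $C\ge1$ be an integer, $d\ge(4C)^2$ and $h=2d$. Consider distributions on single-target trees that some weight vector solves within $h$ steps. A learner with budget $Ch$ needs $\Omega\big(m\log d/(\varepsilon\log 4C)\big)$ examples to have failure probability at most $\varepsilon$ on all of them.*

*(b) For every width $b$, a learner needs $\Omega(m/\varepsilon)$ examples to do so on all distributions for which some weight vector has beam rank $0$.*

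*Proof.* (a) Let $\kappa=4C$ and $p=\lfloor\log_\kappa d\rfloor-1$. For $1\le i\le\lfloor(m-1)/2\rfloor$, choose $a_i\in\{0,\dots,\kappa^p-1\}$ independently and uniformly. Set $w_0=1$, $w_{2i-1}=a_i$ and $w_{2i}=a_i^2$, with any remaining weight zero. For an integer $z$, the feature
$$\psi_{i,z}=(z^2-\tfrac12)e_0-2ze_{2i-1}+e_{2i}$$
has score $(z-a_i)^2-\frac12$. This is negative exactly when $z=a_i$.

For each $i$ and each digit position $j\le p$, build a tree in which $I$ starts $\kappa$ chains of $d$ nodes, numbered $0,\dots,\kappa-1$. In chain $u$, give node $z+1$ the feature $\psi_{i,z}$ if $0\le z<\kappa^p$ and the $j$th base-$\kappa$ digit of $z$ differs from $u$. All other features are zero. The target is the chain numbered by the $j$th digit of $a_i$.

The target chain has no negative score. Every other chain has one among its first $\kappa^p$ nodes. So best-first search finishes within $d+\kappa^{p+1}\le2d$ steps. A learner with $Ch=\kappa d/2$ steps reaches the ends of at most half the chains. Apply Lemma 4 with $K=p\lfloor(m-1)/2\rfloor$.

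(b) Let $w=(1,a_1,\dots,a_{m-1})$, with the $a_i$ independent and uniform in $\{1,\dots,2b\}$. In space $i$, the root has $2b$ children, and child $z$ has feature $2ze_i-z^2e_0$. The unique best child is $a_i$, which we take as the goal. Apply Lemma 4 with $K=m-1$. ∎

Finally, we show that robustness cannot be dropped from Theorem 3. A node that is never on the target path can decide which branch beam search follows.

**Theorem 6.** *Let $m\ge2$, $\varepsilon\le1/8$, $p=\lceil\log_2(2b)\rceil$ and $d\ge8p^2$. Consider distributions on single-target binary trees for which some weight vector keeps the target path in a breadth-first beam of width two. A learner of width $b$ needs $\Omega(md/(p^2\varepsilon))$ examples to have failure probability at most $\varepsilon$ on all of them.*

*Proof.* Let $\lambda=\lfloor d/p\rfloor-3$, and use the readers and the vector $w_a$ of Section 3, with $a$ uniform. A constant score $z$ is obtained from the feature $ze_0$. We build a gadget of depth $\lambda+3$ that outputs a chosen bit of $a_i$.

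- The entry node has two children. One is the root of a reader for $i$, and the other starts a chain of $\lambda+1$ nodes of score $0$.
- The last chain node has children $u_0$ of score $2$ and $u_1$ of score $1$.
- Each reader leaf whose number has the chosen bit equal to $0$ has one child, a dead end of score $3$. The other leaves have no children.
- The node $u_0$ has one child, *exit 0*, of score $1$. The node $u_1$ has two children, *exit 1* of score $3$ and a dead end of score $2$.

Suppose the entry is the only node in the beam that has children. After $\lambda+1$ steps, a beam of width two holds the last chain node and leaf $a_i$. If the bit is $0$, the dead end displaces $u_1$, and the search ends at exit 0. If the bit is $1$, both $u_0$ and $u_1$ survive, and the children of $u_1$ displace exit 0. In both cases the beam holds the correct exit and at most one dead end.

Split the bits of each $a_i$ into $\lfloor\lambda/p\rfloor$ disjoint blocks of $p$ bits, ignoring any that are left over. For each block, build a tree from $p$ layers of gadgets, one layer per bit, starting a new gadget at every exit of the previous layer. Extend the $2^p\ge2b$ final exits by chains to depth $d$.

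The target is the path spelled by the block, and beam search with $w_a$ keeps it. The trees do not depend on $a$, and their goals are independent and uniform. Apply Lemma 4 with $K=(m-1)\lfloor\lambda/p\rfloor\ge(m-1)d/(4p^2)$. ∎

Figure 3 collects the results for linear functions.

| Assumption on some weight vector | Learner | Sufficient | Necessary |
|---|---|---|---|
| Beam rank at most $b'$ | Width $2b'+1$ | $O(m/\varepsilon)$ | $\Omega(m/\varepsilon)$ |
| Best-first solution in $h$ steps | Budget $Ch$ | $O(m\log d/\varepsilon)$ | $\Omega(m\log d/\varepsilon)$ |
| Best-first solution in $h$ steps | One weight vector | $\tilde O(md/\varepsilon)$ | $\Omega(md/\varepsilon)$ |
| Consistent at beam width 2 | Width $\mathrm{poly}(d)$ | $\tilde O(md/\varepsilon)$ | $\Omega(md/(\varepsilon\log^2d))$ |

*Figure 3.* Worst-case numbers of examples for failure probability $\varepsilon$. The second row is for single-target trees, a fixed $C\ge3$, and $Ch\ge288\ln(3/\varepsilon)$. The last two rows are for binary trees, and $\tilde O$ hides a factor $\log(1/\varepsilon)$.

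## 7. Summary

We determined how the number of examples needed to learn search control depends on the depth of the search space. For linear ranking functions there is no dependence under a beam margin. The dependence is logarithmic for best-first search in single-target trees, and nearly linear when only beam search consistency is assumed. The first two upper bounds hold for all ranking classes of finite comparison dimension, and a logarithmic bound extends to robust solutions of any rank-based tree search. For best-first search the improvement requires more than one ranking function.

The committee searches make polynomially many calls to a trainer, but they do not make the training problem itself tractable. We do not know whether the factor two in the budget of Theorem 2, or the factor $t$ in the width of Theorem 3, is necessary.
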